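# Alternating Control for the Wave Equation: The Price of an Unannounced Switch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agresti, Andreucci and Loreti controlled the Dirichlet wave equation from a sequence of multiplier regions. Their time grows at each switch by the distance between consecutive centres, whatever the switching instants are. We ask whether the control can be chosen without knowing these instants in advance. On an interval it can. In every dimension $d\ge2$ we give convex polytopes, with arbitrarily close centres, in which the optimal time is that of restarting after each switch. The proof rests on a necessary condition involving rays that change direction at the switches. For finite energy data in odd-dimensional polytopes satisfying a reflection condition at the centres, we also prove a sufficient condition, whose growth per switch is attained in an example.

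## 1. INTRODUCTION

Boundary control of waves from a fixed support is classical, both by multipliers [7] and by geometric optics [3]. For supports that vary in time, Le Rousseau, Lebeau, Terpolilli and Trélat [6] extended the geometric control condition. Agresti, Andreucci and Loreti [1, 2] obtained explicit times by changing the centre of the multiplier. In these works the whole support is known from the start.

In [1, Section 2.1] it is observed that the sufficient time does not depend on the switching instants. The control, however, does. This matters if a switch is forced by the failure of an actuator. We therefore ask whether the same time suffices when each switch becomes known only as it occurs.

Controls of this kind were studied by Lü and Zuazua [8], who constructed them for the heat equation and pointed out that the property may fail for waves. (In [11], by contrast, the controller chooses the switches.) Some switching patterns are indeed uncontrollable for waves even when known; see [2, Lemma 1.10]. Here every admissible pattern is controllable, with a uniform bound on the cost, so any obstruction is due to the lack of information alone. To our knowledge this situation has not been treated.

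We use the following notation. Data and controls are real valued.

- $\Omega\subset\mathbf R^d$ is a bounded domain, convex or of class $C^2$, with outer normal $\nu$.
- Given centres $x_0,x_1,\dots\in\mathbf R^d$, we set
$$\Gamma_j=\{x\in\partial\Omega:(x-x_j)\cdot\nu>0\},\qquad R_j=\max_{y\in\overline\Omega}|y-x_j|,$$
$$D_j=\max_{y\in\overline\Omega}\big(|y-x_j|+|y-x_{j+1}|\big).$$
Thus $|x_{j+1}-x_j|\le D_j\le R_j+R_{j+1}$.
- A *schedule* with $n\ge0$ switches is a list $\mathbf t=(t_0,\dots,t_{n-1})$ with $0=:t_{-1}<t_0<\dots<t_{n-1}<t_n:=T$. It has *dwell time* $\tau$ if $t_j-t_{j-1}\ge\tau$ for $0\le j<n$. Its control region is
$$\Sigma_{\mathbf t}=\bigcup_{j=0}^n(t_{j-1},t_j)\times\Gamma_j .$$

For $v\in L^2(\Sigma_{\mathbf t})$, extended by zero, consider
$$\begin{cases}\Box w:=w_{tt}-\Delta w=0&\text{in }(0,\infty)\times\Omega,\\ w=v&\text{on }(0,\infty)\times\partial\Omega,\\ (w,w_t)=(w_0,w_1)&\text{at }t=0.\end{cases}\tag{1.1}$$
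This problem is well posed in $L^2(\Omega)\times H^{-1}(\Omega)$ in the sense of transposition [7, 1]. In particular,
$$\iint w\,\Box\phi\,dx\,dt=-\iint v\,\partial_\nu\phi\,d\Gamma\,dt\tag{1.2}$$
for smooth $\phi$ that vanish on $\partial\Omega$ and have compact support in $t>0$.

Theorem 2.1 of [1] and its proof give the following. If
$$T>R_0+\sum_{j=0}^{N-1}|x_{j+1}-x_j|+R_N,\tag{1.3}$$
then (1.1) is exactly controllable for every schedule with at most $N$ switches, with an observability constant independent of the schedule.

**Definition 1.1 (Causal controllability).** Let $\mathcal S$ be a set of schedules. A family of controls $v^{\mathbf t}\in L^2(\Sigma_{\mathbf t})$, $\mathbf t\in\mathcal S$, is *causal* if $v^{\mathbf t}=v^{\mathbf t'}$ for $t<s$ whenever $\mathbf t$ and $\mathbf t'$ have the same switches in $(0,s)$.

A state is *causally steered to rest over $\mathcal S$* if, for some causal family, every corresponding solution $w^{\mathbf t}$ has zero state at time $T$. The system is *causally controllable over $\mathcal S$* if this is possible for every state in $H_0^1(\Omega)\times L^2(\Omega)$.

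We require neither linearity in the state, nor measurability or boundedness in $\mathbf t$. Two quantities will be studied:

- $T_N$ is the infimum of the times $T$ for which the system is causally controllable over all schedules with at most $N$ switches.
- $\tau_c$ is the infimum of the $\tau$ for which, for some $T$, it is causally controllable over all schedules with dwell time $\tau$.

If two centres at distance $\rho$ alternate and the schedule is known, then by (1.3) a switch costs at most $\rho$, and any dwell time $\tau>\rho$ suffices for large $T$. Our main result shows that this fails for causal controls.

**Theorem 1.2 (The price of a switch).** *Let $d\ge2$, $m\ge1$ and $\rho=2\sin\frac{\pi}{4m}$. There are a convex polytope $\Omega_m\subset\mathbf R^d$ and two alternating centres at distance $\rho$ such that:*

*i) If $m\ge2$, then $R_j=1$ and*
$$T_N=2(N+1)\quad\text{for all }N\ge0,\qquad\tau_c=2,$$
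*whereas (1.3) reads $T>2+N\rho$.*

*ii) If $m=1$ and $d$ is odd, then*
$$2N+2\le T_N\le2N+3\quad\text{for all }N\ge0,\qquad\tau_c=2 .$$
*Here $\rho=\sqrt2$, and neither region alone controls the system in time less than $2\sqrt2$.*

The proof is completed in Section 4. Part i) says that the following elementary strategy can be optimal, however close the centres are.

**Proposition 1.3 (Restarting).** *For every $\Omega$ and all centres, $T_N\le\sum_{j=0}^N2R_j$.*

*Proof.* Write $T=\sum_{j=0}^NL_j$ with $L_j>2R_j$. At time $t_{j-1}$, start a control on $\Gamma_j$ that brings the current state to rest in time $L_j$. It exists by (1.3) with $N=0$. Abandon it if a switch occurs, and use the zero control once the state is at rest. This rule is causal. Every schedule with at most $N$ switches has a phase with $t_j-t_{j-1}\ge L_j$, so the final state is zero. ∎

## 2. A NECESSARY CONDITION

The mechanism is analogous to time refraction in optics. A control that absorbs an oblique ray must be singular where the ray arrives. Cutting it off at that instant preserves its tangential frequency and creates all time frequencies, so rays are emitted at new angles.

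Fix $d\ge2$, $T>0$, $N\ge0$, $\tau\ge0$, and the plane $P=\mathbf R^2\times\{0\}$.

- A point $y\in\partial\Omega\cap P$ is *flat* if, near $y$, the domain coincides with a half-space whose normal lies in $P$.
- A *fan* is a family of billiard rays in $P$, issued from one interior or flat point, whose initial directions $\theta$ fill a closed arc of positive length. We require that, for some $k_*$, the first $k_*$ subsequent contacts with $\partial\Omega$ be transversal reflections at flat points $y_k(\theta)$, continuous in $\theta$. They occur at lengths $0<\ell_1(\theta)<\dots<\ell_{k_*}(\theta)$, and we require $\ell_{k_*}>T$. Later reflections are ignored.
- A fan is *$j$-admissible* if every reflection with $y_k(\theta)\in\overline{\Gamma_j}$ is oblique (that is, not normal) and satisfies $\ell_k(\theta)>\tau$ and $y_k(\theta)\notin\overline{\Gamma_{j+1}}$.
- A set $\mathcal S$ of schedules is *$(N,\tau)$-dense* if it contains the empty schedule and, for each $\mathbf t\in\mathcal S$ with $n<N$ switches, $(\mathbf t,s)\in\mathcal S$ for a dense set of $s\in(t_{n-1}+\tau,T)$.

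The schedules with dwell time $\tau$ and at most $N$ switches form an $(N,\tau)$-dense set.

**Definition 2.1 (Refracted rays).** A *refraction rule* with origin $p\in\Omega\cap P$ consists of fans of levels $0,\dots,N$. At level $0$ there is one $0$-admissible fan, issued from $p$. For $j<N$, the rule assigns to each point of $\overline{\Gamma_j}$ at which a fan of level $j$ has a reflection a $(j+1)$-admissible fan issued from that point. These are the fans of level $j+1$.

A *refracted ray* has $N+1$ legs. The first follows a ray of the initial fan up to one of its reflections on $\overline{\Gamma_0}$. The second follows a ray of the fan assigned to that point up to one of its reflections on $\overline{\Gamma_1}$, and so on.

With $p$ we associate the smooth state
$$w_0=\chi(x)\,e^{-1/|x-p|^2},\qquad w_1=0,\tag{2.1}$$
where $\chi\in C_c^\infty(\Omega)$ equals $1$ near $p$.

**Theorem 2.2 (Refracted rays must be caught).** *Let $\mathcal S$ be $(N,\tau)$-dense. If the state (2.1) can be causally steered to rest over $\mathcal S$, then every refraction rule with origin $p$ has a refracted ray of total length at most $T$.*

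We use the analytic wave front set $WF_A$. It is closed and conic, and for real distributions it is invariant under a change of sign of the covector. Facts (A)–(C) below are in [5, Sections 8.4–8.6]. Fact (D) is Kashiwara's watermelon theorem; see [5, Section 9.6] or [4, Section 1.2].

**(A)** Outside $WF_A(\Box f)$, the set $WF_A(f)$ contains only multiples of covectors $(1,-\theta)$ with $|\theta|=1$. If $I$ is a segment of direction $(1,\theta)$ and $I\times\{(1,-\theta)\}$ misses $WF_A(\Box f)$, then it is either contained in $WF_A(f)$ or disjoint from it.

**(B)** If $f$ is tempered and $\hat f$ is supported in a closed cone, then all covectors of $WF_A(f)$ lie in that cone.

**(C)** If $WF_A(f)$ contains no conormal of a hyperplane $H=\{r=0\}$, then $WF_A(f|_H)$ is contained in the tangential projection of $WF_A(f)$. Moreover, the tangential part of a covector in $WF_A(g\otimes\delta'(r))$ is zero or belongs to $WF_A(g)$.

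**(D)** If $g(t,y)$ is supported on one side of $\{t=s\}$ and $(s,y;\sigma,\xi)\in WF_A(g)$ with $\xi\ne0$, then $(s,y;\sigma',\xi)\in WF_A(g)$ for all real $\sigma'$.

We call $w$ *singular* on an interior ray segment of direction $\theta$ if $(1,-\theta)\in WF_A(w)$ along it. If a ray reaches or leaves a flat point $y$ at time $s$, we call $v$ *singular* there if $(s,y;1,-\theta')\in WF_A(v)$, where $\theta'$ is the tangential part of $\theta$. These notions are related by Lemma 2.3, which follows the proof.

*Proof of Theorem 2.2.* Fix a causal family steering (2.1) to rest, so that every $w^{\mathbf t}$ vanishes for $t>T$. For $n=0,\dots,N$ we construct a schedule $\mathbf t\in\mathcal S$ with $n$ switches, a time $s$, and a subfan $\mathcal F$ of a fan of level $n$, issued from a point $y$, such that:

(a) there are $n$ consecutive legs obeying the rule, of total length $s$, from $p$ to $y$;

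(b) if the rays of $\mathcal F$ leave $y$ at time $s$, then $w^{\mathbf t}$ is singular on all their first segments;

(c) $s+\ell_1>t_{n-1}$, and $s+\ell_k>t_{n-1}+\tau$ whenever $y_k\in\overline{\Gamma_n}$.

We will twice use the fact that, if finitely many closed sets cover an arc, one of them contains a subarc.

**Step 1: the case $n=0$.** Take the empty schedule, $s=0$ and the initial fan. Only (b) needs proof. Near $p$ the function $w_0$ is radial and not analytic. By rotation invariance, $WF_A(w_0)$ contains every nonzero covector at $p$.

The even extension of $w^{\mathbf t}$ in time solves the wave equation near $(0,p)$. By (A) and (C), for each unit vector $\theta$ its wave front set contains one of $(0,p;\pm1,-\theta)$. By evenness it contains both, and (A) gives (b).

**Step 2: the fan must be absorbed.** Assume (a)–(c). Each ray of $\mathcal F$ continues beyond time $T$, where $w^{\mathbf t}=0$. By (b), (A) and Lemma 2.3 i), the control $v^{\mathbf t}$ is singular at one of its reflections. For fixed $k$, singularity at the $k$-th reflection is a closed condition on $\theta$. Hence a single $k$ works on a subarc.

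These reflections lie in the support of $v^{\mathbf t}$ and occur after $t_{n-1}$. On the subarc we therefore have
$$y_k(\theta)\in\overline{\Gamma_n},\qquad t_{n-1}+\tau<s+\ell_k(\theta)\le T .$$
If $n=N$, this completes a refracted ray of length at most $T$, and the theorem is proved.

Let $n<N$. Unfolding the flat reflections gives $\ell_k(\theta)=c/(\theta\cdot e)$, with $c>0$ and a fixed unit vector $e\in P$. So $\ell_k$ is not constant on the subarc. By density we can choose $\theta$ in it such that
$$s':=s+\ell_k(\theta)<T,\qquad(\mathbf t,s')\in\mathcal S .$$
Put $y'=y_k(\theta)$. Since the reflection is oblique,
$$(s',y';1,\xi)\in WF_A(v^{\mathbf t})\tag{2.2}$$
for some nonzero $\xi\in P$ tangent to $\partial\Omega$.

**Step 3: a switch refracts the singularity.** Let $\mathcal F'$ be the fan of level $n+1$ assigned to $y'$. By admissibility and compactness there is $h>0$ with the following properties:

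- the ball $U=B(y',h)$ meets $\Omega$ in a half-ball and is disjoint from $\overline{\Gamma_{n+1}}$;
- on $\mathcal F'$ we have $\ell_1>h$, and $\ell_i>\tau+h$ at all reflections on $\overline{\Gamma_{n+1}}$.

Choose $s'-h<s^-<s'<s^+<s'+h$ with $(\mathbf t,s^\pm)\in\mathcal S$. For $a\in\{s^-,s',s^+\}$, causality gives $v^{(\mathbf t,a)}=v^{\mathbf t}$ before time $a$. After time $a$ this control vanishes on $U\cap\partial\Omega$. Therefore the differences
$$z^-=w^{(\mathbf t,s')}-w^{(\mathbf t,s^-)},\qquad z^+=w^{(\mathbf t,s^+)}-w^{(\mathbf t,s')}$$
vanish for $t<s^-$, and their boundary values on $U\cap\partial\Omega$ are
$$g^-=\mathbf 1_{(s^-,s')}\,v^{\mathbf t},\qquad g^+=\mathbf 1_{(s',s^+)}\,v^{\mathbf t}.$$

Near $(s',y')$ we have $g^-+g^+=v^{\mathbf t}$. So one of the two, call it $g$, has the covector (2.2) in its wave front set. It is supported on one side of $\{t=s'\}$. By (D), $WF_A(g)$ contains $(s',y';\sigma,\xi)$ for all $\sigma$. Being conic, symmetric and closed, it contains $(s',y';1,\xi')$ for every tangent vector $\xi'\in P$.

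By Lemma 2.3 ii), the corresponding difference is singular on the first segment of every ray of $\mathcal F'$, started at time $s'$. On each such segment, at least one of the three solutions $w^{(\mathbf t,a)}$ is then singular. For each $a$ this is a closed condition on the direction, so one solution is singular on a whole subfan.

Its schedule, the time $s'$ and this subfan satisfy (a) and (b) for $n+1$. They satisfy (c) because $|a-s'|<h$. ∎

**Lemma 2.3 (Reflection and emission).** *Let $w$ solve (1.1) with square integrable boundary value $v$. Let $s>0$, and let $y$ be a flat point such that $\Omega\cap B(y,h)$ is a half-ball.*

*i) Suppose a ray is reflected transversally at $(s,y)$ and $v$ is not singular there. Then $w$ is singular on the incoming segment if and only if it is singular on the outgoing one.*

*ii) Suppose $w$ and $v$ vanish for $t<s_0$, where $s_0>\max(0,s-h)$. Let $\theta$ be a unit vector pointing strictly inward, with $(s,y;1,-\theta')\in WF_A(v)$. Then $w$ is singular on the segment leaving $(s,y)$ in the direction $\theta$.*

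*Proof.* Let $r$ be the inward normal coordinate and $\tilde w$ the odd extension of $w$ in $r$. Applying (1.2) to the odd part of a test function gives
$$\Box\tilde w=-2\,v\otimes\delta'(r)\qquad\text{in }(0,\infty)\times B(y,h).\tag{2.3}$$

i) By (C) and (2.3), fact (A) applies to the incoming segment prolonged through the wall. The prolongation is the mirror image of the outgoing segment.

ii) Let $g$ be $v$ restricted to the ball and extended by zero to all of $\{r=0\}$. Denote by $(\sigma,\xi)$ the variables dual to time and to the tangential coordinates. For $r>0$ define $z$ by the partial Fourier transform
$$\hat z(\sigma,\xi,r)=e^{-r\kappa}\,\hat g(\sigma,\xi),\qquad\kappa=\sqrt{|\xi|^2-(\sigma-i0)^2},\quad\operatorname{Re}\kappa\ge0 .$$
The multiplier is bounded and holomorphic in $\operatorname{Im}\sigma<0$, so $z=0$ for $t<s_0$. The odd extension of $z$ also satisfies (2.3). By finite speed of propagation, $w=z$ where $t\ge s_0$ and $|x-y|<h-(t-s_0)$. Hence $w=z$ near $(s,y)$.

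For $|\sigma|>|\xi|$ we have $\kappa=i\mu$, with $\mu=\operatorname{sgn}(\sigma)\sqrt{\sigma^2-|\xi|^2}$. Define, for all real $r$,
$$\hat z^\sharp=\mathbf 1_{\{|\sigma|>|\xi|\}}\,e^{-ir\mu}\,\hat g .$$
This is a tempered solution of $\Box z^\sharp=0$ in $\mathbf R^{1+d}$. By (B), its singular covectors have the form $(\sigma,\xi,-\mu)$ with $|\sigma|\ge|\xi|$.

The Fourier transforms of $g-z^\sharp|_{r=0}$ and of $\mathbf 1_{\{r>0\}}(z-z^\sharp)$ are supported in $\{|\sigma|\le|\xi|\}$. By (B), neither function has a singular covector with $|\sigma|>|\xi|$.

Since $|\theta'|<1$, it follows that $(s,y;1,-\theta')\in WF_A(z^\sharp|_{r=0})$. By (C) this covector lifts to $WF_A(z^\sharp)$, and the only possible lift is $(s,y;1,-\theta)$. By (A), $z^\sharp$ is singular along the outgoing ray. Hence so is $z$, and so is $w$. ∎

### 2.1. The role of exactness

The obstruction concerns reaching rest exactly. Under (1.3), causal controls do reduce the norm of the state by a fixed factor.

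Let $E(t)$ be the free unitary evolution on $L^2\times H^{-1}$. Let $L$ map a boundary value on $(0,T)\times\partial\Omega$ to the state it produces from rest at time $T$. By (1.3) and duality, the operators $M_{\mathbf t}=L\mathbf 1_{\Sigma_{\mathbf t}}L^*$ satisfy $cI\le M_{\mathbf t}\le CI$, with $0<c<C$ independent of $\mathbf t$. For an initial state $X$, the family
$$v^{\mathbf t}=-C^{-1}\,\mathbf 1_{\Sigma_{\mathbf t}}L^*E(T)X$$
is causal, since it is one fixed signal restricted to the active region. The final state is $(I-C^{-1}M_{\mathbf t})E(T)X$, whose norm is at most $(1-c/C)\|X\|$.

## 3. A SUFFICIENT CONDITION

We combine Russell's use of Huygens' principle [9] with odd reflections, and follow the support of the solution through the switches. Let $\Omega$ be a convex polytope satisfying:

**(H)** For each $j$ there is a finite group $G_j$, generated by reflections in hyperplanes through $x_j$, such that $\Omega$ lies in one chamber of $G_j$, and every facet not contained in $\overline{\Gamma_j}$ lies in a wall of that chamber.

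For example, (H) holds for a box with arbitrary centres in $\overline\Omega$.

**Theorem 3.1 (Causal controllability in odd dimension).** *Let $d\ge3$ be odd and let $\Omega$ be a convex polytope satisfying (H). If*
$$T>R_0+\sum_{j=0}^{N-1}D_j+R_N,\tag{3.1}$$
*then the system is causally controllable over all schedules with at most $N$ switches.*

*Proof.* Choose $\varepsilon>0$ such that (3.1) remains true after adding $(N+1)\varepsilon$ to its right side. Let $\mathcal X$ be the space of restrictions to $\Omega$ of pairs in $H^{1/4}(\mathbf R^d)\times H^{-3/4}(\mathbf R^d)$. It contains $H^1_0\times L^2$.

**Step 1: extension.** Let $(f,g)\in\mathcal X$, and let $S\subset\overline\Omega$ be the closure of its support. Write $g=g_0+\operatorname{div}F$ in $\Omega$, with $g_0,F\in H^{1/4}(\mathbf R^d)$. Take a smooth cutoff $\psi$ equal to $1$ near $S$ and supported within distance $\varepsilon$ of $S$; if $S$ is empty, take $\psi=0$.

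The indicator of a half-space, and hence $\mathbf 1_\Omega$, is a bounded multiplier on $H^{1/4}$. Thus
$$\Big(\mathbf 1_\Omega f,\ \psi\,\big[\mathbf 1_\Omega g_0+\operatorname{div}(\mathbf 1_\Omega F)\big]\Big)$$
extends $(f,g)$ to an element of $H^{1/4}\times H^{-3/4}$. It is supported in $\overline\Omega$, within distance $\varepsilon$ of $S$.

Sum its images under all $\gamma\in G_j$, with signs $\det\gamma$. The sum is odd across the walls. It still equals $(f,g)$ in $\Omega$, since the other images are supported outside the open chamber.

**Step 2: the control.** At time $t_{j-1}$, apply Step 1 to the current state and let $W$ be the free wave in $\mathbf R^d$ with the extended data. Until the next switch, use the boundary trace of $W$ as the control.

This trace is in $L^2$ by Lemma 3.2 below. It vanishes outside $\Gamma_j$ by oddness and (H). Radial mollification, Lemma 3.2 and the well-posedness of (1.1) show that the resulting solution is $W|_\Omega$. In particular its state at time $t_j$ is again in $\mathcal X$. Making the choices in Step 1 depend only on $j$ and the current state, we obtain a causal family.

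**Step 3: the support disappears.** Consider a schedule with $n\le N$ switches. Let $S_j$ be the closure of the support of the state at time $t_j$.

Let $y_j\in S_j$ with $j\ge0$. By the strong Huygens principle, $|y_j-\gamma y|=t_j-t_{j-1}$ for some $\gamma\in G_j$ and some $y$ within distance $\varepsilon$ of a point $y_{j-1}\in S_{j-1}$. Since $\gamma$ fixes $x_j$,
$$t_j-t_{j-1}\le|y_j-x_j|+|y_{j-1}-x_j|+\varepsilon .$$
If $S_n\ne\emptyset$, choose $y_n,y_{n-1},\dots,y_{-1}$ in this way and add the inequalities:
$$T\le R_0+\sum_{j=0}^{n-1}D_j+R_n+(n+1)\varepsilon .$$
The right side increases with $n$, because $R_n\le D_n$. This contradicts the choice of $\varepsilon$. ∎

The trace estimate used above is known (see [10]). We include its short proof.

**Lemma 3.2.** *A free wave with data in $H^{1/4}(\mathbf R^d)\times H^{-3/4}(\mathbf R^d)$ has a trace in $L^2((0,T)\times H)$ for every hyperplane $H\subset\mathbf R^d$, depending continuously on the data.*

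*Proof.* Frequencies of size at most $1$ are covered by the Sobolev trace theorem. It remains to treat $e^{\pm it|D|}f$ with $f\in H^{1/4}$. Fix the tangential frequency $\xi$, and put $\lambda=(1+|\xi|^2)^{1/4}$ and $\omega=(|\xi|^2+\eta^2)^{1/2}$. We estimate the squared $L^2(0,T)$ norm of $\int e^{\pm it\omega}\hat f(\xi,\eta)\,d\eta$.

By Cauchy–Schwarz, the part $|\eta|\le\lambda$ contributes at most $2T\lambda\int|\hat f|^2d\eta$. On each half-line $\pm\eta>\lambda$, change variable to $\omega$ and use Plancherel's theorem in $t$. This gives the bound
$$2\pi\int|\hat f|^2\frac{\omega}{|\eta|}\,d\eta\le4\pi\lambda\int|\hat f|^2\,d\eta .$$
Integration in $\xi$ concludes the proof. ∎

## 4. APPLICATIONS

In one dimension there are no oblique rays, and the time (1.3) still suffices.

**Proposition 4.1 (Interval).** *Let $\Omega=(0,1)$, with centres alternating between $0$ and $1$. Then $T_N\le N+2$.*

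*Proof.* Write $w=w^++w^-$, where $w^\pm$ travels with velocity $\pm1$ and initially equals $\frac12(w_0\mp\int_0^xw_1)$. At the inactive endpoint $x_j$, reflect the arriving wave with a change of sign. At the active endpoint, take the arriving wave as the control, so that the reflected wave is zero. This rule is causal.

A nonzero value at time $T$ can only be carried by a broken characteristic $x(t)$ that has never met an active endpoint. Along it, $(x-x_j)\dot x$ stays in $[-1,1]$ and increases at rate $1$. This quantity is continuous at reflections and drops by at most $1$ at each switch. Hence $T\le N+2$. ∎

We now define the domains of Theorem 1.2. Put $\alpha=\pi/(2m)$ and let $K\subset P$ be the open kite with vertices
$$A=(0,0),\qquad x_0=(1,0),\qquad B=(1,\tan\tfrac\alpha2),\qquad x_1=(\cos\alpha,\sin\alpha).$$
It has right angles at $x_0$ and $x_1$, and $|x_1-x_0|=\rho$. For $m=1$ it is a square. Set $x_{j+2}=x_j$. Let $\Omega_m$ be the interior of the convex hull of $\overline K$ and the points
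$$x_i\pm\tfrac12e_k,\qquad i=0,1,\quad3\le k\le d .$$

Every point of $\overline K\setminus[A,B]$ has a positive barycentric weight on $x_i$ in one of the triangles $Ax_iB$. Near such a point, $\Omega_m$ therefore coincides with $K\times\mathbf R^{d-2}$. This has two consequences:

- The open sides of $K$ consist of flat points. The two sides ending at $x_{j+1}$ lie in $\Gamma_j\setminus\overline{\Gamma_{j+1}}$.
- The only facets containing $x_j$ lie in two perpendicular hyperplanes. By convexity these are the only inactive facets in phase $j$, so (H) holds.

The maxima defining $R_j$ and $D_j$ are attained at vertices. For $m\ge2$ we have $\rho^2+\frac14<1$, and so $R_j=1$. For $m=1$ and $d\ge3$ we get $R_j=\frac32$ and $D_j=2$.

**Corollary 4.2 (Kite: lower bound).** *Let $\Omega=\Omega_m$, $d\ge2$, $m\ge1$ and $0<\tau<2$. There is a smooth compactly supported state, independent of $N$ and $T$, that cannot be causally steered to rest over any $(N,\tau)$-dense set when $T\le(N+1)\tau$.*

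*Proof.* It suffices to construct a refraction rule whose origin is independent of $N$ and $T$. Indeed, by admissibility every leg is longer than $\tau$, and Theorem 2.2 applies.

Choose $0<\eta<\frac12$ so small that $2-2\eta>\tau$ and $b:=\eta\sin\alpha<\tan\frac\alpha2$. Put $p=(\eta,b/2)\in K$. Given $T$, choose $\beta_0>0$ with
$$2\beta_0<\alpha,\qquad(T+3)\tan2\beta_0<b/2 .$$

At level $j$, use coordinates in which $A=0$, $x_j=(1,0)$ and $K$ lies in the upper half-plane. The fan starts from $p$ if $j=0$, and otherwise from a point $(q,0)$ with $0<q<\eta$. Its directions are
$$(\cos\beta,\sin\beta),\qquad\beta_0\le\beta\le2\beta_0 .$$

We unfold these rays. The $4m$ reflected copies of $K$ around $A$ form a regular $4m$-gon of inradius $1$. They are separated by spokes at the angles $i\alpha$, which end alternately at images of $x_j$ and $x_{j+1}$. Since $\pi=2m\alpha$, both vertical sides of the polygon consist of images of the inactive side $x_jB$.

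Reflecting across vertical sides gives a chain of such polygons with centres $(2k,0)$. Follow each unfolded ray up to the first vertical side with abscissa greater than $T+1$. Its length exceeds $T$, and its height stays below $b$, so it remains in the chain.

Since $0<\beta<\alpha$, the ray crosses no spoke of the first polygon. In each later polygon it crosses exactly the spokes with $0<i<2m$, in an order independent of $\beta$, at distance less than $b/\sin\alpha=\eta$ from the centre. It meets no vertex. So these rays form a fan.

Reflections on $\overline{\Gamma_j}$ occur only on spokes. They therefore occur at length greater than $2-2\eta>\tau$, on the open side $Ax_{j+1}$, within distance $\eta$ of $A$. They are oblique, because $i\alpha-\beta\ne m\alpha=\pi/2$. Thus the fan is $j$-admissible, and each such reflection point is an allowed starting point at level $j+1$. ∎

*Proof of Theorem 1.2.* Letting $\tau\uparrow2$ in Corollary 4.2 gives $T_N\ge2(N+1)$. For any $\tau<2$ and any $T$, choosing $N\ge T/\tau$ shows that causal controllability fails with dwell time $\tau$. Hence $\tau_c\ge2$.

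i) Proposition 1.3 gives $T_N\le2(N+1)$. If $2<T<\tau$, only the empty schedule has dwell time $\tau$, and it is controllable. So $\tau_c=2$.

ii) Theorem 3.1 gives causal controllability for $T>2N+3$. A schedule with dwell time $\tau>2$ has at most $T/\tau$ switches, and $T>3+2T/\tau$ for large $T$. So $\tau_c=2$.

For the last assertion, start near $x_1$ in a direction close to $x_0-x_1$. Avoid the countably many directions that lead to a vertex. A narrow arc around this direction gives a $0$-admissible fan, with $\tau=0$. Unfolding the square about $x_0$ shows that its first reflection on $\overline{\Gamma_0}$ occurs at a length as close to $2\sqrt2$ as we wish. Apply Theorem 2.2 with $N=0$. The case of $\Gamma_1$ is symmetric. ∎

The loss also occurs in domains without corners.

**Corollary 4.3 (Smooth convex domains).** *Let $m\ge2$, $0<\tau<2$ and $T\le(N+1)\tau$. There is a $C^\infty$ convex planar domain, depending on these parameters, with $R_j\le1$ and $|x_1-x_0|=\rho$, in which causal controllability in time $T$ fails over the schedules with dwell time $\tau$ and at most $N$ switches.*

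*Proof.* In the proof of Corollary 4.2, every unfolded reflection has height between $(1-\eta)\tan\beta_0$ and $b$. Hence all reflection points of the rule lie in a compact subset of $\partial K$ containing no vertex. Round the corners from inside, away from this set and from $p$, and keep the centres. By convexity the rays are unchanged. So the same rule is available, and Theorem 2.2 applies. ∎

Nor is the loss confined to exceptional schedules. Suppose that the waiting times between switches are independent, with a common density that vanishes on $(0,\tau)$ and is positive on $(\tau,\infty)$. Call a control *adapted* if, during phase $j$, it is a prescribed function of $(t,x)$ and $t_0,\dots,t_{j-1}$.

**Corollary 4.4 (Random switching).** *Let $\Omega=\Omega_m$ with $d\ge2$, $m\ge2$, and let $\rho<\tau<2$. For $T>2/(1-\rho/\tau)$, every realization is exactly controllable, with a deterministic bound on the cost. Nevertheless, there is a smooth state that no adapted control brings to rest almost surely, at any deterministic time $T$.*

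*Proof.* The first statement follows from (1.3), since there are at most $T/\tau$ switches.

For the second, take the state of Corollary 4.2 and suppose that an adapted control succeeds at time $T$. Fix $N\ge T/\tau$. Let $\Delta_n$ be the set of schedules with $n$ switches and $t_j-t_{j-1}>\tau$ for $j<n$. Let $\mathcal G_n\subset\Delta_n$ consist of those on which the control is square integrable and succeeds.

The empty schedule has positive probability, and for $n\ge1$ the law of the schedule has positive density on $\Delta_n$. So $\mathcal G_0=\Delta_0$, and $\mathcal G_n$ has full measure in $\Delta_n$. Put $\mathcal S_N=\mathcal G_N$ and, for $n<N$,
$$\mathcal S_n=\{\mathbf t\in\mathcal G_n:(\mathbf t,s)\in\mathcal S_{n+1}\text{ for a.e. }s\in(t_{n-1}+\tau,T)\}.$$
By Fubini's theorem each $\mathcal S_n$ has full measure, and $\mathcal S_0$ contains the empty schedule. Their union is $(N,\tau)$-dense, and the control is causal over it. This contradicts Corollary 4.2. ∎

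## 5. CONCLUSIONS

Uniform observability of all schedules does not imply causal controllability in dimension $d\ge2$. Sufficient times for $N$ switches take the form $T>R_0+\sum_{j<N}c_j+R_N$, with the following prices $c_j$.

- If the schedule is known, $c_j=|x_{j+1}-x_j|$ suffices [1]. Without this knowledge, the same price suffices on an interval (Proposition 4.1), and for reducing the norm of the state by a fixed factor (Section 2.1).
- For causal control in odd-dimensional convex polytopes satisfying (H), $c_j=D_j$ suffices. In $\Omega_1$ this is the exact growth rate of $T_N$, and it lies strictly between $|x_1-x_0|$ and the control time of one region.
- For causal control in general, $c_j=R_j+R_{j+1}$ suffices. In $\Omega_m$ with $m\ge2$ the resulting time is optimal for every $N$.

We do not know whether (3.1) suffices in even dimension or without (H). Our lower bounds use that an actuator is cut off without warning, and that the next switch may never come. Switches announced a fixed time in advance, and phases of bounded length, remain to be studied.
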